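# A tail dichotomy for posterior sampling of the optimal action-value function

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo, Ho and Singh (2025) learn the optimal action-value function $Q^*$ of a Markov decision process (MDP) by conditioning a prior on the Bellman optimality equations, and they explore by posterior sampling. Their tabular prior has i.i.d. Gaussian coordinates. When such an agent explores too little, one would normally widen the prior or raise its mean. We ask which prior shapes can be made to explore in this way.

The Gaussian cannot. We give an acyclic MDP with $N$ state-action pairs in which one initial action always earns 1 and the other always earns 0. With probability at least 0.9, the agent takes the better action at most once in $e^{cN}$ episodes. This holds for every prior mean and variance, even if they are chosen adaptively. We then classify all positive log-concave shapes $e^{-\psi}$, normalised so that $\min\psi=\psi(0)=0$. The same failure occurs for all large $N$ if and only if $\psi(-2z)/(1+\psi(z))$ is bounded. Every other shape admits a location and scale with worst-case regret $O(N^2(N+\log T))$ over $T$ episodes, for infinitely many $N$, and for all $N$ under a mild regularity condition. Thus Gaussian, Laplace and logistic priors fail, whereas Gumbel priors succeed.

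**Keywords:** Bayesian reinforcement learning, Thompson sampling, worst-case regret, prior choice, log-concavity

## 1 Introduction

An agent that explores by posterior sampling draws a hypothesis from its posterior and follows the corresponding optimal policy for one episode (Strens, 2000; Osband et al., 2013). It tries an unfamiliar action only when the draw makes that action look good. Its success on a fixed environment therefore depends on the posterior keeping some optimism about what it has not seen.

Guo, Ho and Singh (2025) put the prior directly on $Q^*$. Each visited state-action pair then contributes one Bellman optimality equation (BOE) to the likelihood. They mention a large prior variance as a way of supplying optimism, and they leave regret bounds to future work.

**The effect of conditioning.** A BOE ties the value of a visited pair to the values of its successors. The prior factor of the visited pair survives the conditioning, and it now acts on those successors. Many such factors can act on a single unvisited pair. An optimistic prior may therefore give a pessimistic posterior, even for a pair about which nothing has been observed. Changing the location or scale of the prior changes all these factors together, so it is unclear whether tuning helps.

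**Our approach and contributions.** We fix the shape of an i.i.d. prior and let the designer choose its location and scale freely. We work with acyclic MDPs, deterministic rewards and exact sampling, so that any failure is due to the posterior itself.

1. We construct one family of MDPs that defeats every location and scale for exponentially many episodes, whenever the shape satisfies a two-sided doubling condition (Theorem 2). The result covers hyperpriors and adaptive tuning. For Gaussian priors it also covers the relaxed likelihood of Guo et al. at small tolerances.
2. We prove the converse for positive log-concave shapes: if the condition fails, tuning gives polynomial regret (Theorem 1). The tool is a bound on the posterior probability of pessimism that is uniform over MDPs and datasets (Proposition 3).
3. We give an explicit prior that works with no change to the likelihood or the decision rule. It is the Gumbel prior with unit scale and mode $1+\log(40N+1)$.

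Section 2 defines the model and Section 3 reviews earlier work. Section 4 states the results, Section 5 gives examples, and Section 6 discusses limitations. The proofs are in Appendix A.

### 1.1 Notations

We write $z^+=\max(z,0)$ and $z^-=\max(-z,0)$. The normal density with mean $m$ and variance $\epsilon^2$ is $\mathcal N(\cdot;m,\epsilon^2)$. Positive constants $c$ and $C$ may change between occurrences. Apart from any subscripts, they depend only on the prior shape and, for Example 1, on its parameter $\delta$. In particular, they never depend on the location or scale of the prior.

## 2 Preliminaries

### 2.1 MDPs and regret

Consider a finite MDP with initial state $s_0$, transition kernel $p^S$ and an absorbing goal state $s^g$ of value zero. Let $\mathcal I$ be its set of non-goal state-action pairs. The class $\mathfrak M_N$ consists of the MDPs for which:

- $|\mathcal I|\le N$, and no non-goal state can be revisited;
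- the rewards $r_e\ge0$, $e\in\mathcal I$, are deterministic and sum to at most 1 along every path.

Hence $0\le Q^*\le1$. If policy $\pi_k$ is used in episode $k$, the regret is

$$\mathrm{Reg}(T)=\mathbb E\sum_{k=1}^T\big(V^*(s_0)-V^{\pi_k}(s_0)\big).$$

As in Guo et al. (2025), visiting a pair reveals its reward and its transition probabilities. Let $\mathcal D$ be the set of visited pairs and let $\mathcal U=\mathcal I\setminus\mathcal D$.

### 2.2 The prior and the posterior

**Definition 1.** A *shape* is a continuous function $\psi:\mathbb R\to[0,\infty)$ with $\psi(0)=0$ that is non-increasing on $(-\infty,0]$, non-decreasing on $[0,\infty)$, and satisfies $\int e^{-\kappa\psi}<\infty$ for some $\kappa\in(0,1)$.

Every positive log-concave density on $\mathbb R$ gives a convex shape once it is centred at a mode. Let $\xi$ have density proportional to $e^{-\psi}$. A *tuning* is a pair $(\mu,\sigma)\in\mathbb R\times(0,\infty)$. We model $Q^*$ by $\theta\in\mathbb R^{\mathcal I}$, whose coordinates are a priori independent copies of $\mu+\sigma\xi$. Put

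$$\phi(v)=\psi\big((v-\mu)/\sigma\big),\qquad g_e(\theta)=\theta_e-\sum_{s'\ne s^g}p^S(s'|e)\max_{a'}\theta_{(s',a')}.$$

The posterior of Guo et al. at tolerance $\epsilon>0$ is

$$\hat p_\epsilon(\theta|\mathcal D)\propto\prod_{e\in\mathcal I}e^{-\phi(\theta_e)}\prod_{e\in\mathcal D}\mathcal N(r_e;g_e(\theta),\epsilon^2).\tag{1}$$

Change variables to $x=(\theta_u)_{u\in\mathcal U}$ and $\zeta=(g_e(\theta)-r_e)_{e\in\mathcal D}$. By acyclicity, this map is triangular with unit diagonal, so it is a volume-preserving bijection. Let $\mathbb P_0$ be the law under which $x$ follows its prior and, independently, the $\zeta_e$ are i.i.d. centred Gaussians of variance $\epsilon^2$. Relative to $\mathbb P_0$, the posterior (1) has density proportional to $\exp(-\sum_{e\in\mathcal D}\phi(\theta_e))$, which is bounded, positive and continuous.

Write $Q_e(x)$ for the value of $\theta_e$ when $\zeta=0$. Letting $\epsilon\to0$ gives the *exact posterior*, under which $\theta=Q(x)$ and

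$$p(x|\mathcal D)\propto e^{-\mathcal E(x)},\qquad \mathcal E(x)=\sum_{e\in\mathcal I}\phi(Q_e(x)).\tag{2}$$

In each episode, posterior sampling draws $\theta$ and acts greedily, with a fixed tie-breaking rule. The draw is from (2) unless stated otherwise.

We will use the following form of $Q_e$. Start at $e$, follow a deterministic policy $\pi$, and stop at the goal or at the first pair in $\mathcal U$. Let $h^\pi_{eu}$ be the probability of stopping at $u$, and let $b_e^\pi$ be the expected reward before stopping. Dynamic programming gives

$$Q_e(x)=\max_\pi\Big(b^\pi_e+\sum_{u\in\mathcal U}h^\pi_{eu}x_u\Big),\qquad 0\le b_e^\pi\le1,\quad \sum_u h^\pi_{eu}\le1.\tag{3}$$

The greedy policy attains the maximum. In particular, $Q_e$ is non-decreasing in every coordinate of $x$.

## 3 Related work

**Posteriors defined by the BOEs.** The model is due to Guo et al. (2025). Ho, Singh and Guo (2026) describe its exact posterior as a density on a manifold, and (2) is an elementary parametrisation of the acyclic case. Both papers identify difficulties caused by improper policies and by a positive tolerance. The failure found here occurs with neither.

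**Regret guarantees.** Bayesian regret bounds average over environments drawn from the agent's prior (Osband et al., 2013; Goo and Hong, 2026). Worst-case bounds are known for several other ways of randomising value functions. Russo (2019) perturbs least-squares value iteration with sufficiently large Gaussian noise, and Agrawal, Agrawal and Azati (2025) use Gaussian draws within Q-learning. Dann et al. (2021) tilt the prior towards large initial values and normalise the likelihood separately at each stage. That normalisation removes the influence of a stage's likelihood on the values at later stages, which is the influence studied here. These results allow unknown transitions, but they do not apply to (1) or (2).

**Failures of Thompson sampling.** The closest lower bound is that of Hamidi and Bayati (2020). They show that linear Thompson sampling with a misspecified Gaussian model can have linear regret for a time exponential in the dimension. We borrow their device of a safe, uninformative action that freezes a pessimistic posterior. In their setting, enough variance inflation restores a regret guarantee (Agrawal and Goyal, 2013; Abeille and Lazaric, 2017). Our failure is tabular, and it survives every inflation and every optimistic shift of the prior.

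Zhang (2022) gives a failure of standard Thompson sampling in contextual bandits, and Honda and Takemura (2014) show that its optimality for Gaussian bandits depends on the prior. Janz et al. (2019) show that factorised symmetric *posteriors* over action values can explore exponentially slowly. Here only the prior factorises. We know of no earlier classification of priors for (2).

## 4 Classification of priors

### 4.1 The dichotomy

**Definition 2.** A shape is *balanced* if

$$\sup_{z\in\mathbb R}\frac{\psi(-2z)}{1+\psi(z)}<\infty .$$

Equivalently, the two tails of $\psi$ are comparable, and each grows by at most a constant factor when its argument is doubled.

**Theorem 1.** *Let $\psi$ be a convex shape.*

*(i) If $\psi$ is balanced, then for all large $N$ there is an MDP in $\mathfrak M_N$ on which every tuning gives*
$$\mathrm{Reg}(T)\ge0.9\,(T-1)\qquad\text{for all }T\le e^{cN}.$$

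*(ii) If $\psi$ is not balanced, then for infinitely many $N$ there is a tuning such that, on every MDP in $\mathfrak M_N$,*
$$\mathrm{Reg}(T)\le CN^2(N+\log T)\qquad\text{for all }T\ge1.$$
*This holds for every $N$ if, in addition, $1/\psi$ is convex on some half-line $(-\infty,-z)$.*

*Proof.* See Appendix A.3. ∎

### 4.2 One MDP that defeats every tuning

**Example 1.** Fix $\delta\in(0,1/10]$ and $n\ge1$. The MDP $\mathcal M_{n,\delta}$ is given below. States have one action unless otherwise indicated.

| State | Reward | Next state |
|---|---|---|
| $s_0$, action *stop* | 0 | $s^g$ |
| $s_0$, action *go* | 0 | $X$ with probability $\delta$, otherwise $A_1$ |
| $A_i$, $i<n$ | 0 | $A_{i+1}$ |
| $A_n$ | 0 | $X$ with probability $\delta^3/(1+\delta^3)$, otherwise $P$ |
| $X$ | 1 | $s^g$ |
| $P$ | 1 | $Y$ with probability $\delta^2$, $W$ with probability $3\delta$, otherwise $B_1$ |
| $B_i$, $i<n$ | 0 | $B_{i+1}$ |
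| $B_n$ | 0 | $W$ with probability $1/(1+\delta)$, otherwise $s^g$ |
| $W$, two actions | 0 | $s^g$ |
| $Y$, $n$ actions | 0 | $s^g$ |

This MDP belongs to $\mathfrak M_{3n+6}$ and does not depend on the prior. Every episode that starts with *go* earns exactly 1, and every episode that starts with *stop* earns 0.

**Theorem 2.** *Let $\psi$ be a balanced shape, not necessarily convex, and let $\delta\in(0,1/10]$. There are $c>0$ and $n_0$ such that the following holds for $n\ge n_0$. Run posterior sampling on $\mathcal M_{n,\delta}$ from an empty dataset, with a tuning $(\mu_k,\sigma_k)$ in episode $k$ that is any randomised function of the history. Then, for every $T$,*

$$\mathbb P(\text{go is chosen at most once in }T\text{ episodes})\ge1-7\delta-Te^{-cn}.$$

*For $\psi(z)=z^2/2$, the same holds if episode $k$ samples from (1) with any tolerance $\epsilon_k\le c\sigma_k/n$.*

*Proof.* See Appendix A.1. ∎

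The theorem includes hyperpriors on $(\mu,\sigma)$, since one can sample from a hierarchical posterior by drawing the tuning first.

The mechanism is a form of explaining away (Pearl, 1988). A typical first use of *go* visits both chains and misses $X$ and $Y$. The $n$ pairs in a chain share one value, so their prior factors pin that value near $\mu$ in chain $A$ and near $\mu^+$ in chain $B$. The value of $P$ then exceeds $\mu$. The reward at $P$ ensures this when $|\mu|$ and $\sigma$ are small, $Y$ ensures it when $\sigma$ is large, and $W$ ensures it when $|\mu|$ is large.

Chain $A$ averages the values of $P$ and $X$, with weight only about $\delta^3$ on $X$. To keep that average near $\mu$, the posterior makes $X$ very bad. The action *go* gives $X$ the much larger weight $\delta$, so it is abandoned.

### 4.3 When optimism survives conditioning

The positive half of Theorem 1 comes from a criterion that can be checked for any given tuning. Below, $\phi'_-$ is the left derivative, and division by zero gives $\infty$.

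**Proposition 3.** *Let $\psi$ be a convex shape. Suppose that $\mu\ge2\max(1,\sigma)$ and $\phi(0)\ge1$, and let $L>\mu$ solve $\phi(L)=\phi(0)$. Define*

$$q_1=\frac{10N\phi(0)}{L\,|\phi'_-(1)|},\qquad q_2=\begin{cases}\dfrac{4N}{\mu}+\dfrac{N(1+8\phi(0)/\mu)}{\phi(1)}&\text{if }L\le\mu+1,\\[2mm] \infty&\text{otherwise.}\end{cases}$$

*For every MDP in $\mathfrak M_N$ and every $\mathcal D$, the exact posterior satisfies*

$$\mathbb P(x_u<1\text{ for some }u\in\mathcal U)\le\min(q_1,q_2).$$

*If $\min(q_1,q_2)\le1/4$, then $\mathrm{Reg}(T)\le CLN(N+\log T)$ for all $T\ge1$.*

*Proof.* See Appendix A.2. ∎

The two bounds describe two ways of protecting optimism. For $q_1$, the lower tail is steep enough to resist the combined downward pull of all visited pairs. For $q_2$, the upper tail is so steep that it acts as a ceiling. A pair whose value exceeds the mode can then give little weight to a low-valued successor, and so it pulls on that successor only weakly.

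## 5 Illustrative examples

### 5.1 Standard families

The Gaussian, Laplace, logistic, skew-normal and Student-$t$ shapes are balanced, as is $|z|^p$ for each fixed $p>0$. Theorem 2 applies to all of them. For $p,q\ge1$, the shape $(z^-)^p+(z^+)^q$ can be tuned to have polynomial regret exactly when $p\ne q$.

**Example 2.** The Gumbel shape is $\psi(z)=e^{-z}+z-1$. Take $\sigma=1$ and $\mu=1+\log(40N+1)$. Then $|\phi'(1)|=40N$ and $\phi(0)=e^\mu-\mu-1$. Since $z-1\le\psi(z)\le z$ for $z\ge0$, we have $\phi(0)\le L\le e^\mu$. Hence $q_1\le1/4$, and Proposition 3 gives

$$\mathrm{Reg}(T)\le CN^2(N+\log T).$$

The logistic and Gumbel densities have upper tails of the same order, yet they lie on opposite sides of the dichotomy. The prior probability of large values therefore does not decide whether the agent explores.

### 5.2 The necessity of random transitions

The experiments of Guo et al. (2025) use deterministic transitions. In that case tuning is always enough.

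**Proposition 4.** *For every convex shape and every $N$, some tuning gives $\mathrm{Reg}(T)\le2N$ for all $T$ on every MDP in $\mathfrak M_N$ with deterministic transitions.*

*Proof.* See Appendix A.4. ∎

## 6 Discussion and conclusion

When an i.i.d. log-concave prior on $Q^*$ is conditioned on the BOEs, its tails decide whether it can be tuned to explore. The usual choices cannot, and a Gumbel prior can. This is a statement about worst-case regret. It does not conflict with good average performance on environments drawn from the prior.

The upper bound is not minimax. Planning with $x_u=1$ at every unvisited pair, in the manner of R-max (Brafman and Tennenholtz, 2002), has regret at most $N$ on $\mathfrak M_N$. We do not know whether an i.i.d. prior can match this, or whether Theorem 1(ii) holds for all $N$ without a regularity condition. Example 1 has horizon of order $N$, and the classification at bounded horizon remains open. Our positive results concern the exact posterior, and we have not extended them to noisy rewards or to MDPs with cycles.

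## References

Abeille, M. and Lazaric, A. (2017). Linear Thompson sampling revisited. *AISTATS*.

Agrawal, P., Agrawal, S. and Azati, A. (2025). Q-learning with posterior sampling. arXiv:2506.00917.

Agrawal, S. and Goyal, N. (2013). Thompson sampling for contextual bandits with linear payoffs. *ICML*.

Brafman, R. I. and Tennenholtz, M. (2002). R-max: a general polynomial time algorithm for near-optimal reinforcement learning. *Journal of Machine Learning Research*, 3.

Dann, C., Mohri, M., Zhang, T. and Zimmert, J. (2021). A provably efficient model-free posterior sampling method for episodic reinforcement learning. *NeurIPS*.

Goo, T. and Hong, K. (2026). Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246.

Guo, J., Ho, C. W. and Singh, S. S. (2025). Bayesian learning of the optimal action-value function in a Markov decision process. arXiv:2505.01859.

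Hamidi, N. and Bayati, M. (2020). On frequentist regret of linear Thompson sampling. arXiv:2006.06790.

Ho, C. W., Singh, S. S. and Guo, J. (2026). Bayesian learning for the stochastic shortest path problem. arXiv:2606.04845.

Honda, J. and Takemura, A. (2014). Optimality of Thompson sampling for Gaussian bandits depends on priors. *AISTATS*.

Janz, D., Hron, J., Mazur, P., Hofmann, K., Hernández-Lobato, J. M. and Tschiatschek, S. (2019). Successor uncertainties: exploration and uncertainty in temporal difference learning. *NeurIPS*.

Osband, I., Russo, D. and Van Roy, B. (2013). (More) efficient reinforcement learning via posterior sampling. *NeurIPS*.

Pearl, J. (1988). *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

Russo, D. (2019). Worst-case regret bounds for exploration via randomized value functions. *NeurIPS*.

Strens, M. (2000). A Bayesian framework for reinforcement learning. *ICML*.

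Zhang, T. (2022). Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science*, 4.

## A Proofs

### A.1 Proof of Theorem 2

For $z\ge0$, let $\Psi(z)=1+\max\{\psi(z),\psi(-z)\}$ and $\psi_*(z)=\min\{\psi(z),\psi(-z)\}$. Both tend to infinity with $z$. Iterating Definition 2 and using monotonicity gives, for each $M\ge1$,

$$\Psi(Mz)\le C_M(1+\psi_*(z))\le C_M\Psi(z).\tag{4}$$

Choose $z_0\ge1$ with $\psi_*(z_0)\ge1$ and $\mathbb P(\xi<-z_0)\le\delta$. For an arbitrary tuning, set

$$\tau=\delta^2(1+|\mu|)/3+z_0\sigma,\qquad \ell=\tau/\sigma\ge z_0,\qquad K=(1+3\delta^{-2})z_0 .$$

Each of $1$, $|\mu|$ and $\sigma$ is at most $C\tau$.

**Step 1: the dataset.** The first episode that uses *go* follows the path $A_1,\dots,A_n,P,B_1,\dots,B_n,W$, except with probability at most $5\delta+\delta^2+\delta^3\le6\delta$. Let $\mathcal D_1$ consist of the $2n+3$ pairs used in such an episode, and let $\mathcal D_2$ also contain *stop*. By symmetry it does not matter which action was used at $W$. In Steps 1–5, $\mathcal D$ is one of these two sets.

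The free coordinates are $x_X$, the value $x_W$ of the untried action at $W$, the values $y_1,\dots,y_n$ at $Y$, and possibly the value of *stop*. Put $m=\max_i y_i$. Let $\beta$, $\gamma$, $\alpha$ and $G$ be the values $Q_e(x)$ on chain $B$, at $P$, on chain $A$ and at *go*, respectively. The BOEs give

$$\beta=\frac{x_W^+}{1+\delta},\quad \gamma=1+\delta^2m+(1+2\delta^2)\beta,\quad \alpha=\frac{\delta^3x_X+\gamma}{1+\delta^3},\quad G=\delta x_X+(1-\delta)\alpha .$$

Thus $x_X=\alpha+\delta^{-3}(\alpha-\gamma)$, and

$$G=\alpha-m-2\beta+\delta^{-2}(\alpha-\beta-1).$$

Define the event

$$\Gamma=\{\alpha\le\mu+\tau,\ \ \beta\ge\mu^+-\tau,\ \ m\ge\mu+K\sigma-\tau\}.$$

Since $(6+2\delta^{-2})\tau\le3\delta^{-2}\tau=1+|\mu|+3\delta^{-2}z_0\sigma$, on $\Gamma$ we have

$$G+2\tau\le-K\sigma-2\mu^+-\delta^{-2}(1+\mu^-)+(6+2\delta^{-2})\tau\le-1-|\mu|-z_0\sigma.\tag{5}$$

Finally, let

$$H(x)=\sum_{e\in\mathcal D}\phi(Q_e(x))-n\phi(\mu^+).$$

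As $\beta\ge0$ and $\mu^+$ minimises $\phi$ on $[0,\infty)$, we have $H\ge n\phi(\alpha)+n(\phi(\beta)-\phi(\mu^+))$, and both terms are non-negative. The exact posterior has density proportional to $e^{-H}$ relative to $\mathbb P_0$.

**Step 2: an upper bound outside $\Gamma$.** We claim that, for some $c_1>0$ independent of $n$ and the tuning,

$$\mathbb E_0[e^{-H/2};\Gamma^c]\le3e^{-c_1n\Psi(\ell)}.\tag{6}$$

If $\alpha>\mu+\tau$, then $H\ge n\psi(\ell)$. If $\beta<\mu^+-\tau$, then $\mu>0$ and $H\ge n\psi(-\ell)$. In both cases $H\ge cn\Psi(\ell)$, by (4) and $\psi_*(\ell)\ge1$.

The third condition in $\Gamma$ fails with $\mathbb P_0$-probability $\mathbb P(\xi<K-\ell)^n$. For $\ell\ge2K$, Definition 1 gives

$$\mathbb P(\xi<K-\ell)\le Ce^{-(1-\kappa)\psi(-\ell/2)}.$$

By (4), this is at most $e^{-c\Psi(\ell)}$ once $\ell$ exceeds a constant. Below that constant, $\Psi(\ell)$ is bounded and $\mathbb P(\xi<K)<1$, so the same bound holds with a smaller $c$. This proves (6).

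**Step 3: a lower bound on the normalising constant.** We claim that for every $\eta>0$ there is $n_\eta$, independent of the tuning, such that

$$\mathbb E_0[e^{-2H}]\ge e^{-\eta n\Psi(\ell)}\qquad\text{for }n\ge n_\eta.\tag{7}$$

For $\omega\in(0,1)$, consider the event

$$\max_i|y_i-\mu|\le\sigma/\omega,\qquad 0\le(1+\delta)\mu-x_W\le\omega\sigma,\qquad 0\le\alpha-\mu\le\omega\sigma .$$

On it, $\beta=0$ if $\mu\le0$, and $|\beta-\mu|\le\omega\sigma$ if $\mu>0$. So $\phi(\alpha)$ and $\phi(\beta)-\phi(\mu^+)$ are both at most $\Psi(\omega)-1$. The numbers $x_X$, $x_W$, $\gamma$, $G$ and $0$ all lie within $C_\omega\tau$ of $\mu$, so by (4) the value of $\phi$ at each is at most $C_\omega\Psi(\ell)$. At most four visited pairs lie outside the chains. Therefore

$$H\le2n(\Psi(\omega)-1)+C_\omega\Psi(\ell).$$

The event restricts $x_W$ to an interval of length $\omega\sigma$. Given $x_W$ and the $y_i$, it restricts $x_X$ to an interval at least as long. Its $\mathbb P_0$-probability is thus at least $\mathbb P(|\xi|\le1/\omega)^n e^{-C_\omega\Psi(\ell)}$. Combining these bounds,

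$$-\log\mathbb E_0[e^{-2H}]\le n\big[4(\Psi(\omega)-1)-\log\mathbb P(|\xi|\le1/\omega)\big]+C_\omega\Psi(\ell).$$

The bracket tends to zero with $\omega$, and $\Psi(\ell)\ge1$. Choosing first $\omega$ and then $n_\eta$ proves (7).

Take $\eta=c_1/2$. Since $e^{-2H}\le e^{-H}\le e^{-H/2}$, the bounds (6) and (7) show that $\Gamma^c$ has exact posterior probability at most $3e^{-c_1n/2}$.

**Step 4: positive tolerance.** In this step $\psi(z)=z^2/2$. Let $\eta\le1/8$, $n\ge\max(4,n_\eta)$ and $0<\epsilon\le\eta\sigma/(3n)$. Then $|\mathcal D|\le3n$. Backward induction gives $|\theta_e-Q_e(x)|\le\|\zeta\|_1$ for every $e$.

Under $\mathbb P_0$, the variable $\chi=\|\zeta\|_2^2/\epsilon^2$ is chi-squared with $|\mathcal D|$ degrees of freedom and is independent of $x$. By Cauchy–Schwarz,

$$\|\zeta\|_1^2\le\eta^2\sigma^2\chi/(3n).$$

The posterior has density proportional to $e^{-\tilde H}$, where $\tilde H=\sum_{e\in\mathcal D}\phi(\theta_e)-n\phi(\mu^+)$. Using $|\psi(z+z')-\psi(z)|\le\eta\psi(z)+z'^2/\eta$ and $\phi(\mu^+)\le C\Psi(\ell)$, we obtain

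$$|\tilde H-H|\le\eta\big(H+\chi+Cn\Psi(\ell)\big).$$

Also $\mathbb E_0e^{\eta\chi}\le e^{C\eta n}$ and $\mathbb E_0e^{-\eta\chi}\ge e^{-3\eta n}$. Thus (6) and (7) give, with $C$ independent of $\eta$,

$$\mathbb E_0[e^{-\tilde H};\Gamma^c]\le3e^{-(c_1-C\eta)n\Psi(\ell)},\qquad \mathbb E_0[e^{-\tilde H}]\ge e^{-C\eta n\Psi(\ell)}.$$

If $\|\zeta\|_1>\tau$, then $\chi>3n\ell^2/\eta^2$. Since $\mathbb E_0e^{\chi/4}\le2^{3n/2}$,

$$\mathbb E_0[e^{-\tilde H};\|\zeta\|_1>\tau]\le2^{3n/2}\exp\Big(C\eta n\Psi(\ell)-\frac{3n\ell^2}{8\eta^2}\Big).$$

Here $1\le\Psi(\ell)\le2\ell^2$. Fixing a small enough $\eta$ makes the posterior probabilities of $\Gamma^c$ and of $\{\|\zeta\|_1>\tau\}$ exponentially small in $n$, uniformly in the tuning.

**Step 5: the agent's choice.** In both the exact case, where $\zeta=0$, and the relaxed case, the event $\Gamma\cap\{\|\zeta\|_1\le\tau\}$ has posterior probability at least $1-e^{-cn}$ for large $n$. On this event, (5) gives

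$$\theta_{go}\le-1-|\mu|-z_0\sigma-\tau .$$

If $\mathcal D=\mathcal D_2$, then $\theta_{stop}\ge-\tau$ on the same event, so *go* is chosen with probability at most $e^{-cn}$. If $\mathcal D=\mathcal D_1$, then $\theta_{stop}$ appears in no observed BOE and keeps its prior law. It is at least $\mu-z_0\sigma$ with probability at least $1-\delta$, so *go* is chosen with probability at most $\delta+e^{-cn}$.

**Step 6: conclusion.** These bounds hold for every tuning, and hence conditionally on any adaptive choice of it. Choosing *stop* turns $\mathcal D_1$ into $\mathcal D_2$ and leaves $\mathcal D_2$ unchanged. A union bound shows that a second *go* occurs within $T$ episodes with probability at most $6\delta+\delta+Te^{-cn}$. ∎

### A.2 Proof of Proposition 3

If $\mathcal U$ is empty, the posterior is concentrated at $Q^*$ and the episode has no regret. Assume otherwise. Expectations are under (2).

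Let $\phi'$ be a choice of subgradient with $\phi'(\mu)=0$, and put $F_e=\phi'(Q_e(x))$. Write $b_e$ and $h_{eu}$ for the coefficients in (3) under the greedy policy. Note that $h_{uu}=1$ for $u\in\mathcal U$. Since $Q_e$ is piecewise affine and $\phi$ has at most countably many kinks, $\partial_u\mathcal E=\sum_eF_eh_{eu}$ almost everywhere.

Suppose that each $v_u(x)$ is measurable, grows at most linearly, and is 1-Lipschitz in its own coordinate $x_u$. Integration by parts in $x_u$ gives the Stein identity

$$\mathbb E\sum_eF_e\sum_uh_{eu}v_u=\mathbb E\sum_u\partial_uv_u.\tag{8}$$

To justify it, note that $e^{-\mathcal E}\le e^{-\phi(Q_e)/2}\prod_{u'}e^{-\phi(x_{u'})/2}$. The product decays exponentially because $\phi$ is convex. Monotonicity of $Q_e$ in $x_u$ gives $\int|F_e|h_{eu}e^{-\phi(Q_e)/2}\,dx_u\le4$. Hence every term in (8) is integrable and the boundary terms vanish.

**Step 1: bounding the positive slopes.** Take $v_u=x_u$ in (8). This gives

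$$\mathbb E\sum_eF_e(Q_e-b_e)=|\mathcal U|.$$

If $Q_e>\mu$, then $F_e\ge0$ and $Q_e-b_e\ge Q_e/2$, because $\mu\ge2$. If $Q_e\le\mu$, then $F_e\le0$, and the tangent inequality $\phi(0)\ge\phi(Q_e)-F_eQ_e$ gives $F_e(Q_e-b_e)\ge F_eQ_e\ge-\phi(0)$. Therefore

$$\mathbb E\sum_eF_e^+Q_e\le2N(1+\phi(0))\le4N\phi(0).\tag{9}$$

**Step 2: the bound $q_1$.** If $Q_e\le L/2$, the inequality $\phi(L)\ge F_e(L-Q_e)$ gives $F_e^+\le2\phi(0)/L$. Otherwise $F_e^+\le2F_e^+Q_e/L$. By (9), $\mathbb E\sum_eF_e^+\le10N\phi(0)/L$. Taking $v_u=1$ in (8) now yields

$$\mathbb E\sum_uF_u^-\le\mathbb E\sum_{e,u}F_e^-h_{eu}=\mathbb E\sum_{e,u}F_e^+h_{eu}\le\frac{10N\phi(0)}{L}.$$

If $x_u<1$, then $F_u^-\ge|\phi'_-(1)|$. Markov's inequality gives the bound $q_1$.

**Step 3: the bound $q_2$.** Suppose that $L\le\mu+1$, and let $\Omega=\{\max_ux_u\le\mu+1\}$. If $x_u>\mu+1$, convexity gives $F_u\ge\phi(\mu+1)\ge\phi(0)$. By (9), $\mathbb P(\Omega^c)\le4N/\mu$.

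Take $v_u=(\mu-x_u)^+\mathbf 1_\Omega$. This is 1-Lipschitz in $x_u$, since it vanishes for $x_u\ge\mu$. If $F_e>0$, then

$$\mu<Q_e\le1+\mu+\sum_uh_{eu}(x_u-\mu).$$

On $\Omega$ this implies $\sum_uh_{eu}v_u\le1+\sum_uh_{eu}(x_u-\mu)^+\le2$. By (8) and (9),

$$\mathbb E\sum_uF_u^-v_u\le N+2\,\mathbb E\sum_eF_e^+\le N+8N\phi(0)/\mu .$$

On $\Omega\cap\{x_u<1\}$, convexity gives $F_u^-v_u\ge\phi(x_u)\ge\phi(1)$. Markov's inequality and the bound on $\mathbb P(\Omega^c)$ give $q_2$.

**Step 4: the size of a draw.** On $[0,\mu-1]^{\mathcal U}$, every $Q_e$ lies in $[0,\mu]$, so $\mathcal E\le N\phi(0)$. This cube has volume at least $\sigma^{|\mathcal U|}$, while $\int e^{-\mathcal E/2}dx\le(C\sigma)^{|\mathcal U|}$. Hence

$$\mathbb P(\mathcal E>j)\le C^Ne^{N\phi(0)-j/2}\qquad\text{for all }j>0.$$

The right side is at most $1/(4T)$ when $j$ is a large enough constant multiple of $\phi(0)(N+\log T)$. Convexity gives $|x_u-\mu|\le L\max\{1,\phi(x_u)/\phi(0)\}$. Since $\mu<L$, we conclude that

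$$\mathbb P(\|x\|_\infty>\Lambda)\le\frac1{4T},\qquad\text{where }\Lambda=CL(N+\log T).$$

**Step 5: regret.** We compare a draw with an optimistic one, as in Abeille and Lazaric (2017) and Russo (2019). For the greedy policy $\pi_x$ started at $s_0$, let $h(x)$ be the probability of reaching $\mathcal U$, and let $b(x)$ be the expected reward before reaching $\mathcal U$ or the goal. Put $V(x)=\max_aQ_{(s_0,a)}(x)$.

Suppose that $\min(q_1,q_2)\le1/4$. Then $[1,\Lambda]^{\mathcal U}$ has posterior probability at least $1/2$, so it contains a point $x'$ with $h(x')\le2\,\mathbb Eh$. The true values satisfy the BOEs and are at most 1, so monotonicity gives $V^*(s_0)\le V(x')$. For $\|x\|_\infty\le\Lambda$, repeated use of (3) gives

$$V^*(s_0)\le b(x')+\Lambda h(x')\le V(x)+2\Lambda h(x')\le b(x)+\Lambda h(x)+2\Lambda h(x').$$

Rewards are non-negative, so $b(x)\le V^{\pi_x}(s_0)$. Given $\mathcal D$, the expected regret of the episode is therefore at most $5\Lambda\,\mathbb Eh+1/(4T)$.

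Finally, $\mathbb Eh$ is the conditional probability that the episode enlarges $\mathcal D$, and this can happen at most $N$ times. Summing over episodes gives $\mathrm{Reg}(T)\le5\Lambda N+1/4$. ∎

### A.3 Proof of Theorem 1

For (i), apply Theorem 2 with $\delta=1/100$ and $n=\lfloor(N-6)/3\rfloor$. Each use of *stop* costs 1. With $c$ as in that theorem, $1-7\delta-Te^{-cn}\ge0.9$ when $T\le e^{cn/2}$ and $n$ is large.

For (ii), it suffices to find a tuning that satisfies the hypotheses of Proposition 3, with $\min(q_1,q_2)\le1/4$ and $L\le CN$.

Let $f(z)=\psi(-z)$, with right derivative $f'$. Fix $z_1\ge2$ with $f(z_1)\ge1$. For $z\ge z_1$, define $R(z)>0$, $\lambda(z)$ and $J(z)$ by

$$\psi(R(z))=f(z),\qquad \lambda(z)=f'(z)/f(z),\qquad J(z)=(z+R(z))\lambda(z).$$

The function $R$ is continuous and increasing. By convexity, $\lambda$ is locally bounded and $\lambda(z)\ge1/z$. For a tuning with $t=\mu/\sigma\ge z_1$, we have $\phi(0)=f(t)\ge1$ and $L=\sigma(t+R(t))$.

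**Case 1: $J$ is unbounded.** Call $z\ge z_1$ *regular* if $f(z+1/(2\lambda(z)))\le3f(z)$. For a regular $z$, take

$$\sigma=2\lambda(z),\qquad \mu=1+\sigma z\ge3 .$$

Then $t=z+1/\sigma\le3z/2$ and $f(t)\le3f(z)$. Convexity gives $R(t)\le3R(z)$, so $2J(z)\le L\le6J(z)$. Moreover,

$$|\phi'_-(1)|=f'(z)/\sigma=f(z)/2\ge\phi(0)/6 .$$

Thus $q_1\le30N/J(z)$. It remains to find a regular $z$ with $120N\le J(z)\le CN$.

We use the selection argument of Borel's growth lemma. Start at any $z\ge z_1$. While some $z'\in[z,z+1/(2\lambda(z))]$ has $\lambda(z')>2\lambda(z)$, replace $z$ by $z'$. The step lengths are dominated by a convergent geometric series and $\lambda$ is locally bounded, so the process stops. At the final $z$, the function $\log f$ increases by at most 1 over that interval, so $z$ is regular. No replacement decreases $J$. Hence $J$ is unbounded on regular points, and $N=\lfloor J(z)/120\rfloor$ gives infinitely many suitable $N$.

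Now suppose that $1/f$ is eventually convex, and take $z_1$ inside that range. As $f$ and $1/f$ are both convex, $f$ has no kinks there, so $J$ is continuous. The tangent inequality for $1/f$ gives $f(z+1/(2\lambda(z)))\le2f(z)$, so every $z\ge z_1$ is regular. For any $N$, the intermediate value theorem gives a $z$ with $J(z)=\max\{120N,J(z_1)\}$.

**Case 2: $J\le C_0$ and $\liminf_{z\to\infty}R(z)/z=0$.** Integrating $\lambda(z)\le C_0/z$ gives

$$f(2z)\le2^{C_0}f(z)\qquad\text{for }z\ge z_1.\tag{10}$$

For any $N$, let $\mu=4(4+9\cdot2^{C_0})N$. Choose $t\ge2z_1$ with $f(t)\ge\mu$ and $R(t)/t\le1/\mu$, and set $\sigma=\mu/t$. Then $L\le\mu+1$, $\phi(0)\ge\mu$, and $\phi(1)\ge f(t/2)\ge2^{-C_0}\phi(0)$. Consequently

$$q_2\le(4+9\cdot2^{C_0})N/\mu=1/4 .$$

**Case 3: $J\le C_0$ and $\liminf_{z\to\infty}R(z)/z>0$.** Inequality (10) still holds. Since $J(z)\ge R(z)/z$, we also have $cz\le R(z)\le C_0z$. Hence $f(z/C_0)\le\psi(z)\le f(z/c)$ for large $z$. By (10), the four numbers $\psi(\pm z)$ and $\psi(\pm2z)$ are then within constant factors of $f(z)$. So $\psi$ is balanced, and this case does not arise in (ii). ∎

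### A.4 Proof of Proposition 4

Take $\mu=3$, and fix all coordinates of $x$ except $x_u$. With deterministic transitions, (3) shows that $Q_e$ varies with $x_u$ only where $Q_e=b_e+x_u$. For $x_u<2$ this value is below $\mu$, so $\phi(Q_e)$ is non-increasing in $x_u$. On $(-\infty,2)$, the conditional density of $x_u$ is therefore its prior density times a non-decreasing function. It follows that

$$\mathbb P(x_u\le1\mid\mathcal D)\le\frac{\mathbb P(\xi\le-2/\sigma)}{\mathbb P(\xi<-1/\sigma)}\le e^{-\psi(-1/\sigma)},$$

where the last step uses $\psi(z-1/\sigma)\ge\psi(z)+\psi(-1/\sigma)$ for $z\le0$.

Choose $\sigma$ so that this bound is at most $1/(2N)$. With probability at least $1/2$, every $x_u$ then exceeds 1. If $\mathcal U$ is reachable from $s_0$, such a draw has $V(x)>1$, so its greedy path reaches $\mathcal U$. The expected number of episodes that begin with $\mathcal U$ reachable is thus at most $2N$. Each has regret at most 1, and every later episode is optimal. ∎
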